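# The Exact Minimum Width of Deep Networks with Random Weights and Learned Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with frozen random weights can approximate any continuous function through their biases alone, provided that the hidden layer grows with the target and the accuracy. Fully trained networks need no such growth: a fixed width suffices if they are deep. We ask how many extra units per layer it costs to freeze all the weights of a deep ReLU network. For Gaussian weights and $L^p$ approximation, the answer is at most one. With $d$ inputs and $l$ outputs, bias learning is universal if and only if the width is at least $\max(d+1,l)$ and the gain of the weights exceeds a critical value, which lies below the standard gain $\sqrt2$. For scalar targets in the uniform norm, width $d+3$ suffices, within two units of the fully trained minimum. The main tool is that one spare unit allows masks to steer the singular vectors of a Gaussian matrix product to any position.

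## 1 Introduction

Williams et al. (2025) proved that a network with one random hidden layer approximates any continuous function, with high probability, when only its biases are tuned. They call this *bias learning*. Their proof finds a good subnetwork in a very wide layer and silences the other units. The width therefore depends on the target and diverges as the error tends to zero.

When weights are trained, depth can replace width, and the smallest universal width in $L^p$ is exactly $\max(d,l,2)$ (Kim et al., 2024). In this work we ask how much that number rises when only biases are learned.

One might expect a large increase. A layer barely wider than the input offers almost no choice of subnetwork. Moreover, a long product of random matrices flattens its input exponentially towards a line, so deep units all see nearly the same feature. Nevertheless, for ReLU networks with Gaussian weights we prove that:

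1. bias learning is universal in $L^p$ exactly when the width is at least $\max(d+1,l)$ and the gain is above a critical value;
2. above the same gain, width $d+3$ is universal for scalar targets in the uniform norm.

Thus, in $L^p$, freezing the weights costs exactly one unit per layer if $d\ge\max(l,2)$, and nothing otherwise.

### 1.1 Related works

**Partially trained networks.** The closest earlier result is that of Williams et al. (2025), from which we take the use of biases as masks. Masking of units in shallow networks was studied by Malach et al. (2020). Giannou et al. (2023) reproduce any ReLU network inside a random one by tuning both a multiplier and a bias at each unit, using quadratically larger width or skip connections. They also use large biases to make units linear. We have neither multipliers nor skip connections. Recent work treats the dynamics of bias-only training (Chaudhari & Moura, 2026) and networks with a fraction of trainable units (He et al., 2026). We know of no published universality theorem for biases alone at fixed width.

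**Minimum width.** Following Lu et al. (2017), Hanin & Sellke (2017) showed that the fully trained minimum width for scalar uniform approximation is $d+1$. In $L^p$ it is $\max(d+1,l)$ on all of $\mathbb R^d$ (Park et al., 2021) and $\max(d,l,2)$ on the cube (Kim et al., 2024). We borrow the division into an encoder, a scalar map and a decoder from Park et al., and the partition by successive half-spaces from Kim et al. Their implementations use designed weights, so each stage needs a different construction here.

**Random matrix products.** Triangularizing a Gaussian product by rotational invariance is classical (see Newman, 1986). We use it to study products in which rows may be deleted adaptively.

## 2 Theory results

### 2.1 Deep random networks

Let $U=[0,1]^d$ and $\phi(s)=\max(s,0)$. We study the network of width $n$ and depth $L$ given by

$$r_0=x,\qquad r_t=\phi(W_tr_{t-1}+b_t)\quad(1\le t\le L),\qquad y_L(x)=Ar_L+b_{L+1}.\tag{1}$$

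Here $W_1\in\mathbb R^{n\times d}$, $W_t\in\mathbb R^{n\times n}$ for $t\ge2$, and $A\in\mathbb R^{l\times n}$. All weights are independent $\mathcal N(0,g^2/n)$ variables, and $g>0$ is the *gain*. The biases are chosen after the weights are drawn. An output bias is needed at fixed width, since the first row of $A$ is positive with probability $2^{-n}$.

**Definition 1.** The pair $(n,g)$ is *$L^p$-universal* if, for every $h\in L^p(U,\mathbb R^l)$ and $\epsilon>0$, the probability that some biases give $\|y_L-h\|_p\le\epsilon$ tends to $1$ as $L\to\infty$. It is *uniformly universal* if this holds for continuous $h$ in the supremum norm.

A *mask* is a diagonal matrix with entries in $\{0,1\}$.

**Definition 2.** Let $G_1,G_2,\dots$ be $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. Put

$$Z_t=\max_{\text{masks}}\|D_tG_t\cdots D_1G_1\|,\qquad \lambda_n=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log Z_t .$$

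The *critical gain* is $g_n=e^{-\lambda_n}$.

**Proposition 1.** *The limit exists, and $1/2\le g_n<1.34$ for all $n\ge2$.*

Our last definition describes a flattened signal whose orientation is known.

**Definition 3.** Let $V_*\in O(k)$. A matrix $X\in\mathbb R^{n\times k}$ of rank $k$ is *$(V_*,\eta)$-aligned* if it has a singular value decomposition $X=P\Sigma V^\top$ with $\|V-V_*\|<\eta$ and $\sigma_{i+1}\le\eta\sigma_i$ for all $i<k$.

**Proposition 2 (steering).** *Let $2\le k<n$ and let $X\in\mathbb R^{n\times k}$ have rank $k$. Almost surely, for every $V_*\in O(k)$ and $\eta>0$, there are arbitrarily large $t$ and masks such that $D_tG_t\cdots D_1G_1X$ is $(V_*,\eta)$-aligned.*

### 2.2 Approximation in $L^p$

Width $d$, which suffices for trained networks with scalar output, fails at all depths simultaneously.

**Proposition 3.** *Let $n=d\ge2$, $l=1$ and $h(x)=|x|^2$. Almost surely, $\inf\|y_L-h\|_1>0$, where the infimum is over all depths, biases and readouts $A$.*

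One more unit removes the obstruction.

**Theorem 1.** *Let $d,l\ge1$ and $1\le p<\infty$. The pair $(n,g)$ is $L^p$-universal if and only if $n\ge\max(d+1,l)$ and $g>g_n$.*

**Proof Intuition:** We let the signal flatten, but choose which linear feature dominates. A ReLU then cuts a small cell off the domain along that feature. Because the product is ill-conditioned, the cell is thrown far away, which separates it from the rest. Repeating this gives a scalar code for the cells. Above the critical gain, that scalar survives any number of layers. Finally, a layer in which every unit is silent outputs a point determined by the biases alone. We arrange for each code value to silence its own layer near the output.

### 2.3 Uniform approximation

**Theorem 2.** *Let $l=1$ and $n\ge d+3$. The pair $(n,g)$ is uniformly universal if and only if $g>g_n$.*

By Theorem 1, no width $n\le d$ is uniformly universal.

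**Proof Intuition:** We carry the input and a running sum, and add one hidden unit of a shallow network at a time. The new unit temporarily occupies one more dimension. We steer a chosen direction to be the weakest and then discard it, which merges the unit into the sum. Steering these $d+2$ dimensions takes $d+3$ units.

## 3 Discussion

We determined all widths and gains at which deep Gaussian ReLU networks are $L^p$-universal under bias learning. The two conditions separate: the dimensions of the task fix the width, while the critical gain depends only on the width.

Four limitations remain. First, we use rotational invariance, so the uniform weight distribution in the theorems of Williams et al. is not covered. Second, the minimum width for scalar uniform approximation is located only between $d+1$ and $d+3$, and we do not treat vector targets in that norm. Third, we give no bound on the depth or on the precision of the biases. Fourth, we show that good biases exist, not that gradient descent finds them.

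## A Mathematical Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Triangular factors in QR decompositions have positive diagonal. We use four known results.

- **(F1)** The functions $\phi(a\cdot x-\beta)$, with $|a|=1$ and $\beta\in\mathbb R$, span a dense subspace of $C(U)$ (Leshno et al., 1993).
- **(F2)** Fully trained ReLU networks of width $2$ are dense in $C(I)$ for every compact interval $I$ (Hanin & Sellke, 2017).
- **(F3)** Fully trained ReLU networks of width less than $\max(d,l,2)$ are not dense in $L^p(U,\mathbb R^l)$ (Kim et al., 2024).
- **(F4)** (Oseledets' theorem; Ruelle, 1979, §1.) Let $T_t$ be i.i.d. invertible $k\times k$ matrices with $\mathbb E\log^+\|T_1^{\pm1}\|<\infty$. There are $k$ constants, the *exponents*, summing to $\mathbb E\log|\det T_1|$, with the following property. Almost surely, for every invertible $M$ and $S_t=T_t\cdots T_1M$, the matrices $\frac1{2t}\log(S_t^\top S_t)$ converge to a matrix whose eigenvalues are the exponents. For $w\neq0$, the growth rate $\lim\frac1t\log|S_tw|$ is the largest exponent on whose eigenspace $w$ has a nonzero component.

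### A.1 Random Neural Network Formulation

We allow each unit to apply one of three maps to its preactivation $s$: the map $0$ (*off*), the map $s$ (*linear*), or the map $\max(s,c)$ for any $c$ (*rectifying*). On a bounded range, each equals $\phi(s+b)$ plus a constant for a suitable $b$, and the next layer's biases absorb the constant. Since $U$ is compact, every such network agrees on $U$ with a network (1) having the same weights.

A layer *carries* a continuous map $z:U\to\mathbb R^k$ if its output is $Xz(x)$ for some $X$ of rank $k$. It *holds* a scalar $u$ if unit 1 outputs $u$ and all other units are off.

Apart from the decoder, our constructions inspect the weights in order. To say that we can *reach* a layer means that its index is an almost surely finite stopping time. The later weights are then fresh independent Gaussians. We often use the fact that repeated attempts, each with conditional success probability at least a fixed positive number, almost surely produce a success.

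### A.2 Proofs from Section 2.1

**Proof of Proposition 1.** Fix $s\le t$. Let $Z'$ and $Z''$ be the analogues of $Z_t$ for the layers after and before $s$, with value $1$ for an empty product. Then

$$\tfrac1n\min_{i,j}|(G_s)_{ij}|\;Z'Z''\le Z_t\le\|G_s\|\,Z'Z''.\tag{2}$$

For the lower bound, take a largest column of the optimal later product and a largest row of the optimal earlier one, and mask all other units adjacent to $G_s$.

The logarithms of both factors involving $G_s$ are square integrable. Hence $m_t=\mathbb E\log Z_{t-1}$ satisfies $|m_{s+t}-m_s-m_t|\le C$. Fekete's lemma, applied to $m_t\pm C$, gives the first estimate below. The Efron–Stein inequality and (2) give the second:

$$\mathbb E\log Z_t=\lambda_nt+O(1),\qquad \operatorname{Var}\log Z_t=O(t).\tag{3}$$

The standard bound $\mathbb E\|G_1\|\le2$ gives $\lambda_n\le\log2$. Applying the unmasked product to a fixed vector gives $2\lambda_n\ge\psi(n/2)-\log(n/2)\ge\psi(1)$, where $\psi$ is the digamma function. Finally, $e^{-\psi(1)/2}<1.34$. ∎

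**Lemma 1.** *Let $\Gamma_t$ be the largest absolute factor with which masks can transmit a held scalar to a layer $t$ steps later. If $g>g_n$, then $\Gamma_t\to\infty$ in probability. If $g\le g_n$, then $\liminf_t\mathbb P(g^tZ_t\le e^{-\sqrt t})>0$.*

*Proof.* The best masked product of the $t-2$ middle matrices has an entry of size at least $g^{t-2}Z_{t-2}/n$. Route the signal through that entry. The two end matrices each contribute at least their smallest absolute entry, so (3) proves the first claim.

For the second, write $\log Z_t=\sum_{s\le t}\log\|G_s\|_F+\log\hat Z_t$, where $\hat Z_t$ is formed from the matrices $G_s/\|G_s\|_F$. The two terms are independent. By (3), the second is within $C\sqrt t$ of its mean with probability at least $1/2$. By the central limit theorem, the first is at least $(C+2)\sqrt t$ below its mean with probability bounded away from zero for large $t$. The claim follows from (3) and $\log g+\lambda_n\le0$. ∎

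**Proof of Proposition 2.** Let $\mathcal R$ be the random set of $V\in O(k)$ such that, for every $\eta$, there are $(V,\eta)$-aligned products at arbitrarily large times. This set is closed and invariant under sign changes of columns. We must show that $\mathcal R=O(k)$.

*Triangular form.* Suppose that at a stopping time we have a product $Q_0M$, where $Q_0$ has orthonormal columns and $M$ is invertible. Renumber the later layers from $1$. Put $H_t=\sqrt n\,G_tQ_{t-1}$, choose $D_t$ from $H_t$ by a fixed, possibly randomized, rule, and factor $D_tH_t=Q_tT_t$.

The $H_t$ are independent standard Gaussian matrices. So the $T_t$ are i.i.d., with a law independent of $Q_0$ and $M$. The product after $t$ steps is a scalar multiple of $Q_tT_t\cdots T_1M$. For the rule $D_t=I$ we have $(T_t)_{ii}^2\sim\chi^2_{n-i+1}$, so Lemma 7 shows that $\mathcal R\ne\emptyset$.

*One move.* Fix $j<k$ and use the rule of Lemma 6. Let $\pi$ list the indices in decreasing order of $\mu_i$, so that $j+1$ precedes $j$. Define $\Pi_je_i=e_{\pi(i)}$. Let $\rho=\rho_j(\theta)$ be the rotation of the $(j,j+1)$ plane by an angle $|\theta|<\pi/2$.

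Start from a product $P\Sigma V^\top$ with all $\sigma_{i+1}/\sigma_i\le\eta$. Let $K$ be the rotation of the same plane for which $K^\top e_{j+1}$ is a positive multiple of $\Sigma^{-1}\rho e_{j+1}$. Take $Q_0=PK^\top$ and $M=K\Sigma V^\top$. By Lemma 7, $\mathcal R$ contains the Gram–Schmidt frame of the vectors $V\Sigma K^\top\xi_i$, taken in the order $\pi$.

As $\eta\to0$ we have $K\to I$. Moreover, $\Sigma K^\top e_{j+1}$ is a multiple of $\rho e_{j+1}$ whose length lies between $\sigma_{j+1}$ and $\sigma_{j+1}/\cos\theta$. Recall that $\xi_i\in e_i+\operatorname{span}(e_{i+1},\dots,e_k)$. The direction of $\Sigma K^\top\xi_i$ therefore tends to $e_i$ for $i\ne j+1$, and to $\rho e_{j+1}$ for $i=j+1$. The law of the $\xi_i$ is fixed, so this convergence holds in probability, uniformly over the starting product.

The limiting vectors are linearly independent. Since $j+1$ precedes $j$, Gram–Schmidt replaces $e_j$ by $\rho e_j$ and leaves the others unchanged. The resulting frame thus approaches $V\rho\Pi_j$.

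*Generating all frames.* Let $\mathcal B$ belong to a countable base of $O(k)$, and let $\theta$ be rational. On the event $\mathcal R\cap\mathcal B\neq\emptyset$, there is a first time at which some product has singular value ratios at most $\eta$ and a frame in $\mathcal B$. Apply the move at that stopping time and let $\eta\to0$. Almost surely on this event, $\mathcal R$ meets $\overline{\mathcal B}\rho\Pi_j$. Since $\mathcal R$ is closed, we obtain $\mathcal R\rho_j(\theta)\Pi_j\subset\mathcal R$ almost surely, for all $j$ and all such $\theta$.

The set $\{H\in O(k):\mathcal RH\subset\mathcal R\}$ is a closed subsemigroup of a compact group, hence a group. It contains $\Pi_j$, by taking $\theta=0$, and therefore all rotations of adjacent coordinate planes. It also contains the sign changes. These generate $O(k)$, so $\mathcal R=O(k)$. ∎

### A.3 Proofs from Section 2.2

We begin by turning steering into operations on the data.

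**Lemma 2.** *Suppose that a layer carries $z:U\to\mathbb R^k$, where $2\le k<n$. Fix a unit vector $a$, a real $\beta$ and $\eta>0$. We can reach a layer that does any one of the following.*

*(a) It holds a nonzero multiple of $\tilde a\cdot z$.*

*(b) Given a unit vector $v\perp a$, it carries $z+\Lambda\tilde v\,\phi(\tilde a\cdot z-\beta)$ for some $\Lambda>1/\eta$.*

*(c) Given any $v\in\mathbb R^k$, and provided $n\ge k+2$, it carries $z+\tilde v\,\phi(\tilde a\cdot z-\beta)$.*

*Here $|\tilde a-a|<\eta$ and $|\tilde v-v|<\eta$.*

*Proof.* By Proposition 2 we can reach the output $P\Sigma V^\top z$ with a $(V_*,\eta')$-aligned matrix, where $V_*e_1=a$ and $\eta'$ is as small as we wish.

(a) Some row of $P$ has first entry at least $n^{-1/2}$ in absolute value. The corresponding unit computes a functional of $z$ whose direction tends to $\pm a$ as $\eta'\to0$. Keep only this unit and pass it to unit 1.

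(b) Require also $V_*e_k=v$. Let $W$ be the next weight matrix. Write $H$ for the first $k$ rows of $WP$ and $\xi^\top$ for row $k+1$. Make the first $k$ units linear, unit $k+1$ rectifying, and the rest off. This layer can output

$$\big(H\Sigma V^\top z,\ \ |\Sigma\xi|\,\phi(\tilde a\cdot z-\beta)\big),\qquad \tilde a=V\Sigma\xi/|\Sigma\xi|.\tag{4}$$

In the following layer keep $k$ linear units, with incoming weights $[H',\zeta']$. Put $\zeta=(H'H)^{-1}\zeta'$. Their output is

$$H'H\Sigma V^\top\Big(z+|\Sigma\xi|\,V\Sigma^{-1}\zeta\;\phi(\tilde a\cdot z-\beta)\Big).$$

The event $\{\xi_1\ge1,\ \zeta_k\ge1,\ |\xi|\le2,\ |\zeta|\le2\}$ has a fixed positive conditional probability. On it, as $\eta'\to0$, we have $\tilde a\to a$, the direction of $V\Sigma^{-1}\zeta$ tends to $v$, and $\Lambda=|\Sigma\xi||\Sigma^{-1}\zeta|\ge\sigma_1/\sigma_k\to\infty$. If the event fails, leave both layers linear, steer again and retry.

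(c) Argue as in (b), using only the conditions on $\xi$, and stop at (4). That layer carries $z^+=(z,\phi(\tilde a\cdot z-\beta))\in\mathbb R^{k+1}$. Since $k+1<n$, we can steer again, to $P\Sigma V^\top z^+$ with $Ve_{k+1}$ close to the direction of $(-v,1)$.

By Cauchy–Binet, some $k$ rows of $P$ form a matrix $[P_1,q]$ with $|\det P_1|\ge\binom nk^{-1/2}$. As $\|P_1\|\le1$, the norm of $P_1^{-1}$ is bounded in terms of $n$. Keep only these $k$ units. Their matrix $[P_1,q]\Sigma V^\top$ has rank $k$, with kernel spanned by $V\Sigma^{-1}(-P_1^{-1}q,1)$. As $\eta'\to0$, this line tends to the span of $(-v,1)$. It is therefore spanned by some $(-\tilde v,1)$ with $\tilde v$ close to $v$, and the matrix factors as $X'[I,\tilde v]$ with $X'$ invertible. ∎

**Lemma 3 (encoder).** *Let $n\ge d+1$, and let $K_j$ be compact subsets of the cells $C_1,\dots,C_M$ of Lemma 9. We can reach a layer holding a continuous $u$ for which the sets $u(K_j)$ are pairwise disjoint.*

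*Proof.* For $d=1$, use one linear unit. For $d\ge2$, we reach layers carrying maps $z_j:U\to\mathbb R^d$ such that:

1. $z_j(x)=x$ on $K_j\cup\dots\cup K_M$;
2. the sets $a_j\cdot z_j(K_i)$, for $i\le j$, are disjoint subsets of $(\beta_j,\infty)$.

The first layer carries $z_1(x)=x$. Given $z_j$, choose a unit vector $v\perp a_j$ with $a_{j+1}\cdot v>0$. This is possible because consecutive normals are not parallel. Lemma 2(b) gives

$$z_{j+1}=z_j+\Lambda\tilde v\,\phi(\tilde a\cdot z_j-\beta_j).$$

For $i>j$, we have $a_j\cdot x<\beta_j$ on the compact set $K_i$, so property 1 persists for small $\eta$. On $K_1\cup\dots\cup K_j$,

$$\Lambda^{-1}a_{j+1}\cdot z_{j+1}\longrightarrow(a_{j+1}\cdot v)(a_j\cdot z_j-\beta_j)$$

uniformly as $\eta\to0$. The limit sends these sets to disjoint compact subsets of $(0,\infty)$. For small $\eta$, their images under $a_{j+1}\cdot z_{j+1}$ are thus disjoint and arbitrarily far to the right. The image of $K_{j+1}$ is a fixed compact subset of $(\beta_{j+1},\infty)$. This proves property 2. Finish by applying Lemma 2(a) to $z_M$ and $a_M$. ∎

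The later layers will multiply our scalar by a factor that we cannot prescribe. The next lemma compensates for any sufficiently large factor.

**Lemma 4 (scalar map).** *Let $n\ge2$, let a layer hold a continuous $u$, and fix a continuous $f:\mathbb R\to\mathbb R$ and $\epsilon>0$. We can reach a layer, and find $c_0>0$, with the following property. For every $0<|c|\le c_0$, the intervening biases can be chosen so that this layer holds $cw$, where $\sup_U|w-f\circ u|\le\epsilon$.*

*Proof.* By (F2), some width-2 network approximates $f$ on $u(U)$ within $\epsilon/4$. All nearby weights, with the same biases, give error at most $\epsilon/2$. Pass the scalar along unit 1, which multiplies it by some $m\ne0$. Wait until the weights among units 1 and 2 on a block of layers are that close to those of the network, with its first weights multiplied by $\operatorname{sign}m$. Scale its biases by $|m|$. By homogeneity we then hold $|m|w_0$, where $|w_0-f\circ u|\le\epsilon/2$.

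Choose a grid $s_0<\dots<s_J$ of mesh at most $\epsilon/2$ spanning the range of $w_0$. Consider two consecutive layers in which the weights from unit 1 to units $(1,2)$, and then from units $(1,2)$ to unit 1, both have signs $(-,+)$. For any $\alpha\le\alpha'$, such a block can compute

$$s\mapsto-\kappa\,\phi(\alpha-s)+\kappa'\phi(s-\alpha'),$$

where $\kappa,\kappa'>0$ depend only on the weights. This monotone map collapses $[\alpha,\alpha']$ to a point.

Wait for $J$ such blocks. Use the $i$-th to collapse the current image of $[s_{i-1},s_i-\ell_i]$, where $0<\ell_i\le s_i-s_{i-1}$. The result is a monotone function $S(w_0)$ with

$$S(s_i)-S(s_{i-1})=m_i\ell_i .$$

The slopes $m_i$ are nonzero and share a sign. They do not depend on the $\ell_i$, because each surviving interval lies on a fixed side of each collapse.

Finally, wait for a block in which the paths through units 1 and 2 have opposite signs. Choosing one path gives the $m_i$ either sign. Let $c_0$ be the least $|m_i|$ over both choices. Given $c$, match its sign and take $\ell_i=c(s_i-s_{i-1})/m_i$. After adding a constant, $S(s_i)=cs_i$ for every $i$. Monotonicity gives $|S(w_0)/c-w_0|\le\epsilon/2$. ∎

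The decoder needs no spare unit.

**Lemma 5 (decoder).** *Let $n\ge\max(l,2)$, let $q_1,\dots,q_M\in\mathbb R^l$ and let $\epsilon>0$. Suppose that the $\tau$-th last hidden layer holds a scalar $s$. With probability tending to $1$ as $\tau\to\infty$, the later layers can compute a continuous map $\Phi(s)$ whose range passes within $\epsilon$ of every $q_j$.*

*Proof.* Pad $A$ with independent Gaussian rows and the targets with zeros, so that $l=n$. Extend the sequence $A,W_L,W_{L-1},\dots$ indefinitely. The event in question increases with $\tau$, so it suffices to show that almost surely it holds for some $\tau$.

Let $Y_\tau$ be the product of the first $\tau$ matrices of this sequence. Describe a vector $r$ at the $\tau$-th last layer by $z=Y_\tau r$. Linear layers with zero bias preserve $z$, and its final value is the output. Put $\mathcal C_\tau=Y_\tau(0,\infty)^n$. The rectifying layer $r\mapsto\max(r,Y_\tau^{-1}q)$ fixes every $z\in q+\mathcal C_\tau$ and sends $q-\mathcal C_\tau$ to $q$. Call it a *corner at $q$*.

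Write $Y_\tau^\top=Q_\tau\Delta_\tau N_\tau$ as in Lemma 8, with the orthogonal vectors $v=N^\top e_1$ and $\nu=N^{-1}e_n$. We claim that along an infinite sequence of *good* indices $\tau$,

$$v\in\mathcal C_\tau,\quad\text{and each fixed $z$ with $\nu\cdot z>0$ eventually lies in }\mathcal C_\tau.\tag{5}$$

We have $Y_\tau^{-1}=Q_\tau\Delta_\tau^{-1}N_\tau^{-\top}$. If $\nu\cdot z>0$, the direction of $\Delta_\tau^{-1}N_\tau^{-\top}z$ tends to $e_n$.

Let $v_\tau$ be defined like $v$, but from the factors $T_{\tau+1},T_{\tau+2},\dots$. Divide the first row of $T_t\cdots T_1$ by its first entry and let $t\to\infty$. This gives

$$v^\top=v_\tau^\top\Delta_\tau N_\tau/(\Delta_\tau)_{11},\qquad\text{and likewise}\qquad v_\tau^\top=v_{\tau+1}^\top T_{\tau+1}/(T_{\tau+1})_{11}.$$

By the first identity, $Y_\tau^{-1}v$ is a positive multiple of $Q_\tau v_\tau$. By the second, $v_\tau\cdot e_n$ has the sign of the Gaussian $(T_{\tau+1})_{1n}$ plus an independent term. So $v_\tau$ and $e_n$ form an acute angle with positive probability.

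Two vectors at an acute angle can be rotated into the open positive orthant, and $Q_\tau$ is Haar distributed and independent of $v_\tau$. For some $\kappa>0$, the event

$$\{Q_\tau e_n\ge\kappa\ \text{ and }\ Q_\tau v_\tau>0\ \text{ entrywise}\}$$

therefore has positive probability. The sequence $(Q_\tau,v_\tau)$ is a stationary function of an i.i.d. sequence, so the ergodic theorem shows that this event occurs infinitely often. This proves (5).

Perturb the targets by less than $\epsilon/2$ and reorder them so that $\nu\cdot q_1<\dots<\nu\cdot q_M$. Choose $q_0$ with $\nu\cdot q_0>\nu\cdot q_M$. We recursively choose good indices $\tau_1<\dots<\tau_M$ and points $p_j\in q_0+\mathbb Rv$.

- Take $\tau_j$ so large that $q_j+\mathcal C_{\tau_j}$ contains $p_1,\dots,p_{j-1}$ and $q_{j+1},\dots,q_M$. This is possible by (5), since $\nu\cdot p_i=\nu\cdot q_0$.
- Take $p_j=q_0-sv$ with $s$ so large that $p_j\in q_j-\mathcal C_{\tau_j}$. This is possible because $v$ lies in that open cone.

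Place a corner at $q_j$ in the $\tau_j$-th last layer, and leave the other layers linear. The signal meets the corners in the order $M,\dots,1$. The point $p_j$ is fixed until corner $j$, which sends it to $q_j$. The remaining corners fix $q_j$.

Finally, $(Q_\tau)_{11}\ge1/2$ infinitely often, and along these indices the direction of $Y_\tau e_1$ tends to that of $v$. A bias in the next layer turns the held scalar into $z=q_0+sY_\tau e_1$. For large such $\tau$, this line passes arbitrarily close to all the $p_j$. Continuity of the corner maps finishes the proof. ∎

**Proof of Proposition 3.** Put $X_t=W_t\cdots W_1$. Let $a_{t,i}$ and $u_{t,i}$ be the unit vectors along $X_t^\top e_i$ and $X_t^{-1}e_i$. Apply Lemma 8. By Borel–Cantelli, all entries of $Q_t$ eventually exceed $t^{-2}$ in absolute value. Hence, up to sign, $a_{t,i}$ and $u_{t,i}$ converge exponentially fast to the orthogonal directions $v$ and $\nu$. It follows that the closure $\mathcal U$ of $\{u_{t,i}\}$ is countable, and that the numbers

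$$\kappa_{s,j}=\sup_{t>s,\ i}|a_{s,j}\cdot u_{t,i}|$$

have a finite sum.

Fix any depth, biases and readout in (1). Let $S_t\subset\mathbb R^d$ be the set on which all preactivations in layers $1,\dots,t$ are positive. It is an intersection of half-spaces $\{a_{s,j}\cdot x>\beta_{s,j}\}$ with $s\le t$.

For $x\in U\setminus S_L$, let $t$ be the first layer with a nonpositive preactivation, and let $i$ be the first such unit. For $\gamma>0$ put $x'=x-\gamma u_{t,i}$, and call $x$ *good* if $x'\in U\cap S_{t-1}$. In that case, moving to $x'$ changes the preactivation of layer $t$ by a negative multiple of $e_i$. Thus $y_L(x')=y_L(x)$, and $x'$ has the same indices $(t,i)$. In particular, $x\mapsto x'$ is injective and preserves volume on the good set $E$.

A point of $U\setminus(S_L\cup E)$ lies within $\gamma$ of $\partial U$, or in one of the slabs $0<a_{s,j}\cdot x-\beta_{s,j}\le\gamma\kappa_{s,j}$. These points have total volume at most $C_d\gamma(1+\sum\kappa_{s,j})$. Fix $\gamma$, depending only on the sequence $(W_t)$, to make this at most $1/4$. There are two cases.

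*Case 1: $\operatorname{vol}(U\cap S_L)\ge1/2$.* The function $y_L$ is affine on $S_L$. A monic quadratic has absolute value at most $\epsilon$ on a set of length at most $2\sqrt{2\epsilon}$. Applying this along the first coordinate with $\epsilon=1/128$ gives $\|y_L-h\|_1\ge1/512$.

*Case 2: $\operatorname{vol}E\ge1/4$.* Then

$$2\|y_L-h\|_1\ge\int_E|h(x)-h(x')|\,dx\ge\int_E\min_{u\in\mathcal U}|2\gamma\,u\cdot x-\gamma^2|\,dx .$$

The last integrand depends only on $(W_t)$ and vanishes only on countably many hyperplanes. Its integrals over subsets of $U$ of volume at least $1/4$ therefore have a positive lower bound. ∎

**Proof of Theorem 1.** *Necessity.* If $n<\max(d+1,l)$, then either $n<\max(d,l,2)$ or $n=d\ge2$. Use (F3) in the first case, and Proposition 3 for the first output in the second.

For all biases, the Lipschitz constant of $y_L$ is at most $\|A\|\,\|W_1\|\,g^{L-1}Z_{L-1}$, with $Z_{L-1}$ formed from $W_2/g,\dots,W_L/g$. If $g\le g_n$, Lemma 1 shows that this is $o(1)$ with probability bounded away from zero. On that event $y_L$ cannot approximate $x_1e_1$.

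*Sufficiency.* By density we may take $h$ continuous. Choose cells from Lemma 9 on which $h$ varies by at most $\epsilon$, and choose $q_j\in h(C_j)$ for each nonempty cell. Given $\delta>0$, fix $\tau$ so that Lemma 5 succeeds with probability at least $1-\delta$. Condition on the weights it uses and on its success.

Choose $s_j$ with $|\Phi(s_j)-q_j|\le\epsilon$, and a compact interval $I$ containing them. Let $B>0$ bound $|\Phi|+|h|$ on $(I+[-1,1])\times U$. Choose compact sets $K_j\subset C_j$ that miss volume at most $(\epsilon/B)^p$ of $U$.

Apply Lemma 3 to the first layers. There is a continuous $f:\mathbb R\to I$ equal to $s_j$ on $u(K_j)$. Apply Lemma 4 with an accuracy $\epsilon'\le1$ such that $\Phi$ changes by at most $\epsilon$ within distance $\epsilon'$ of each $s_j$.

The resulting stopping time and $c_0$ are functions of an infinite independent sequence $W_1,W_2,\dots$, and do not depend on $L$. By Lemma 1, with probability tending to $1$, the layers between this stopping time and the decoder transmit a held scalar with some factor $\Gamma$ satisfying $|\Gamma|\ge1/c_0$. Take $c=1/\Gamma$.

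The network then outputs $\Phi(w(x))$. Its error is at most $3\epsilon$ on $\bigcup K_j$ and at most $B$ elsewhere, so $\|y_L-h\|_p\le4\epsilon$. Removing the conditioning, the success probability has lower limit at least $1-\delta$. Both $\epsilon$ and $\delta$ were arbitrary. ∎

### A.4 Proof from Section 2.3

**Proof of Theorem 2.** Necessity follows from Theorem 1. For sufficiency, use (F1) to approximate $h$ within $\epsilon$ by a finite sum $h_0(x)=\sum_im_i\phi(a_i\cdot x-\beta_i)$.

Adjoining a linearly independent column to $W_1$ shows that the first layer carries $(x,0)\in\mathbb R^{d+1}$. The maps

$$z\mapsto z+m_ie_{d+1}\,\phi\big((a_i,0)\cdot z-\beta_i\big)$$

compose to send $(x,0)$ to $(x,h_0(x))$. Since $n\ge(d+1)+2$, Lemma 2(c) implements each of them with arbitrarily small errors in its parameters. The composition depends continuously on these parameters, uniformly on $U$. By Lemma 2(a), we reach a layer holding $mh_1$, where $m\ne0$ and $\sup_U|h_1-h|\le2\epsilon$.

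Apply Lemma 4 with $f(s)=s/m$. By Lemma 1, with probability tending to $1$, the remaining layers and the readout transmit the scalar with a factor $|\Gamma|\ge1/c_0$. Taking $c=1/\Gamma$ gives uniform error at most $3\epsilon$. ∎

### A.5 Supplementary Lemmas

The first lemma is the reason that one spare unit suffices: deleting a single row can reverse any two adjacent growth rates.

**Lemma 6.** *Let $1\le j<k<n$, and let $H\in\mathbb R^{n\times k}$ be standard Gaussian. There is a randomized rule choosing a mask $D$ with at most one zero, such that the factorization $DH=QT$ satisfies $\mathbb E\log^+\|T^{\pm1}\|<\infty$, the numbers $\mu_i=\mathbb E\log T_{ii}$ are distinct, and $\mu_{j+1}>\mu_j$.*

*Proof.* Integrability holds because there are finitely many masks, each leaving at least $k$ Gaussian rows.

Complete $H$ to a square Gaussian matrix with QR decomposition $OT^0$. Then $O$ is Haar distributed and $(T^0_{ii})^2\sim\chi^2_{n-i+1}$. Deleting row $m$ multiplies the Gram determinant of the first $i$ columns by $q_i=1-\sum_{i'\le i}O_{mi'}^2$. It therefore multiplies $T_{ii}^2$ by $q_i/q_{i-1}$.

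Draw $m$ with probability $O_{mj}^2$. The squared entries of a fixed row have the Dirichlet$(\frac12,\dots,\frac12)$ law. For the drawn row, size-biasing raises the $j$-th parameter to $\frac32$. With $s=n-j\ge2$, the variables

$$B=\frac{q_j}{q_{j-1}}\sim\operatorname{Beta}\Big(\frac s2,\frac32\Big),\qquad B'=\frac{q_{j+1}}{q_j}\sim\operatorname{Beta}\Big(\frac{s-1}2,\frac12\Big)$$

are thus independent. Delete row $m$ exactly when $B'>B$.

Put $\gamma_s=\psi(\frac s2)-\psi(\frac{s-1}2)$. Since $\mathbb E\log B'=-\gamma_s$ and $\mathbb E\log B=-\gamma_{s+1}-\frac2{s+1}$,

$$2(\mu_{j+1}-\mu_j)=-\gamma_{s+1}+\mathbb E\log^+\frac{B'}B=\frac2{s+1}-\gamma_s+\mathbb E\log^+\frac B{B'} .\tag{6}$$

We check that (6) is positive. The sequence $\gamma_s$ decreases, $\gamma_{s-1}+\gamma_s=2/(s-2)$, and $\gamma_3=2-2\log2<0.62$. We also use $\log^+(x/y)=\int_0^1\mathbf 1\{y<ux\}\,du/u$.

- If $s\ge5$, then $\gamma_s<1/(s-2)\le2/(s+1)$.
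- If $s=4$, then $\gamma_4=2\log2-1<2/5$.
- If $s=3$, then $\mathbb P(B'<u)=1-\sqrt{1-u}\ge u/2$. Hence $\mathbb E\log^+(B/B')\ge\mathbb EB/2=1/4$, and (6) is at least $3/4-\gamma_3>0$.
- If $s=2$, then $\mathbb P(B<u)=1-(1-u)^{3/2}\ge\frac32u-\frac12u^2$. Since $\mathbb EB'=\frac12$ and $\mathbb EB'^2=\frac38$, we get $\mathbb E\log^+(B'/B)\ge\frac34-\frac3{32}=\frac{21}{32}>\gamma_3$.

To make the $\mu_i$ distinct, follow this rule with probability $\vartheta$ and otherwise delete nothing. Each $\mu_i$ is affine in $\vartheta$, and they are distinct at $\vartheta=0$. All but finitely many $\vartheta$ close to $1$ therefore work. ∎

**Lemma 7.** *In (F4), suppose that the $T_t$ are upper triangular with positive diagonal, and that the numbers $\mu_i=\mathbb E\log(T_1)_{ii}$ satisfy $\mu_{\pi(1)}>\dots>\mu_{\pi(k)}$. There are random vectors $\xi_i\in e_i+\operatorname{span}(e_{i+1},\dots,e_k)$ such that almost surely the following holds for every invertible $M$. The ratios $\sigma_{i+1}/\sigma_i$ of $T_t\cdots T_1M$ tend to zero, and its right singular vectors converge, up to sign, to the Gram–Schmidt frame of $M^\top\xi_{\pi(1)},\dots,M^\top\xi_{\pi(k)}$.*

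*Proof.* The space $E_i=\operatorname{span}(e_1,\dots,e_i)$ is invariant. Its exponents include those of $E_{i-1}$ and sum to $\mu_1+\dots+\mu_i$. By induction they are $\mu_1,\dots,\mu_i$. Hence some $w_i\in e_i+E_{i-1}$ has growth rate $\mu_i$. The dual basis $(\xi_i)$ has the stated form.

By (F4), the ratios tend to zero, and the span of the last $k-i$ right singular vectors converges to $M^{-1}\operatorname{span}(w_{\pi(i+1)},\dots,w_{\pi(k)})$. Its orthogonal complement is $M^\top\operatorname{span}(\xi_{\pi(1)},\dots,\xi_{\pi(i)})$. ∎

**Lemma 8.** *Let $H_t$ be independent $n\times n$ matrices with i.i.d. centered Gaussian entries of a common variance, where $n\ge2$. Then*

$$H_t\cdots H_1=Q_tT_t\cdots T_1=Q_t\Delta_tN_t,$$

*where the pairs $(Q_t,T_t)$ are i.i.d., $Q_t$ is Haar and independent of $T_t$, $\Delta_t$ is positive diagonal, and $N_t$ is unit upper triangular. The entries of $T_t$ are independent, and Gaussian above the diagonal. Almost surely, $(\Delta_t)_{i+1,i+1}/(\Delta_t)_{ii}\to0$ and $N_t\to N$, both exponentially fast. The vectors $v=N^\top e_1$ and $\nu=N^{-1}e_n$ are orthogonal.*

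*Proof.* Factor $H_tQ_{t-1}=Q_tT_t$, with $Q_0=I$. The distributional claims are the standard QR decomposition of a Gaussian matrix. Up to a common scale, $(T_t)_{ii}^2\sim\chi^2_{n-i+1}$, so the law of large numbers gives the claim on $\Delta_t$.

For $i<j$, the $(i,j)$ entry of $N_tN_{t-1}^{-1}$ is $(T_t)_{ij}(\Delta_{t-1})_{jj}/(\Delta_t)_{ii}$. This is almost surely exponentially small, so $N_t$ converges exponentially fast. Finally, $v\cdot\nu=e_1^\top NN^{-1}e_n=0$. ∎

The last lemma is essentially the partition of Kim et al. (2024). We include a proof.

**Lemma 9.** *For every $\gamma>0$ there are unit vectors $a_1,\dots,a_M$ and reals $\beta_j$ such that the cells*

$$C_j=\{x\in U:\ a_j\cdot x>\beta_j,\ \ a_i\cdot x<\beta_i\text{ for all }i<j\}$$

*have diameter at most $\gamma$ and cover $U$ up to a null set. If $d\ge2$, consecutive $a_j$ can be taken non-parallel.*

*Proof.* Fix a small $\kappa>0$. Suppose that the points not yet removed lie in the ball $|x|\le R$, where $2\kappa<R\le\sqrt d$. Finitely many half-spaces $\{a\cdot x>R-2\kappa\}$ cover the shell $R-\kappa\le|x|\le R$. Each meets the ball in a set of diameter at most $4\sqrt{R\kappa}$. Remove them in turn and replace $R$ by $R-\kappa$. Once $R\le2\kappa$, remove the rest with one half-space. Between consecutive parallel normals, insert a half-space far from $U$ with a different direction; its cell is empty. ∎
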